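# Weight-Sharing Regularization Is Inherently Sequential in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shakerinava et al. (2024) compute the proximal mapping of the weight-sharing penalty $\alpha\mathcal R+\beta\ell_1$ on $d$ scalar weights in parallel depth $O(\log^3 d)$, and ask whether fast parallel algorithms exist for vector weights and general affinities. We show that their result already fails for weights in $\mathbb R^2$ with all affinities equal. For any fixed $\alpha,\beta>0$, computing the mapping to high accuracy is P-complete. Unconditionally, it takes depth $\Omega(\sqrt d)$ on an arithmetic PRAM, even with $2^{\sqrt d}$ processors. Scalar weights merge at most once as the step-size grows, whereas one pair of planar weights can merge and split $2^{\Omega(d)}$ times. The proofs rest on a system of particles that evaluates a circuit even though every pair attracts with the same strength. Without the $\ell_1$ term, both complexity bounds hold for affinities arbitrarily close to uniform.

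## 1 INTRODUCTION

Proximal gradient descent evaluates a proximal mapping at every step, so a penalty is useful on parallel hardware only if this mapping has low depth. For weights $w_1,\dots,w_d\in\mathbb R^k$ and a symmetric matrix $C$ of positive affinities, let

$$\mathcal R_C(w)=\frac1{d-1}\sum_{i<j}C_{ij}\|w_i-w_j\|_2,\qquad \ell_1(w)=\sum_i\|w_i\|_1 .$$

We write $\mathcal R$ when all affinities equal $1$. The proximal mapping of a convex function $\Psi$ is

$$\operatorname{prox}_\Psi(w)=\operatorname*{argmin}_x\Big(\Psi(x)+\tfrac12\|x-w\|_2^2\Big).$$

Shakerinava et al. (2024) train neural networks with $\alpha\mathcal R+\beta\ell_1$ for $k=1$. They view the weights as sticky particles on a line, find all collisions in depth $O(\log^3d)$, and then soft-threshold. They leave open whether $\operatorname{prox}_{\mathcal R_C}$ has fast parallel algorithms for other $k$ and $C$.

An arbitrary $C$ can encode a flow network, so some hardness is to be expected. Our main question is what happens when their penalty is kept and each scalar weight becomes a pair. There is then no graph in which to encode a computation, since the input is just a set of points in the plane. We show that this is enough.

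### 1.1 Contributions

Fix any rational $\alpha,\beta>0$, and let $k=2$.

- We prove that computing $\operatorname{prox}_{\alpha\mathcal R+\beta\ell_1}$ to polynomially many bits is P-complete (Theorem 4.2). This holds even given a candidate weight-sharing that is wrong in at most one pair.
- We prove an unconditional depth bound of $\Omega(\sqrt d)$ for arithmetic PRAMs. It rises to $\Omega(d/\log d)$ when the number of processors and the algebraic degree are polynomial (Theorem 4.4).
- We construct an input on which one pair of weights merges and splits $2^{\Omega(d)}$ times as the step-size grows (Theorem 4.1).
- We prove the same two complexity bounds for $\mathcal R_C$ alone, with $C$ arbitrarily close to the all-ones matrix (Theorem 5.2). This answers the question of Shakerinava et al. negatively in a regime where the scalar problem is still easy.

The results extend to $k>2$ by appending zero coordinates. They concern worst-case inputs and exponentially small error, and say nothing about the inputs met in training.

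### 1.2 Related Works

**Scalar weights.** For $k=1$, the mapping reduces to isotonic regression (Lin et al., 2019), and the $\ell_1$ term can be applied afterwards (Yu, 2013). Isotonic regression amounts to finding the convex hull of sorted points, which takes logarithmic depth (Goodrich, 1987); see Raikova (2026) for a GPU implementation. Only logarithmic factors are at stake in this case.

**Convex clustering.** For $k\ge2$, $\operatorname{prox}_{\mathcal R_C}$ is known as convex clustering. Clusters can split under non-uniform affinities (Hocking et al., 2011), but never under uniform ones (Chiquet et al., 2017). Wang et al. (2018, Remark 1) suggest adding an entrywise $\ell_1$ term. Exponentially long solution paths are known for support vector machines (Gärtner et al., 2012) and for the lasso (Mairal and Yu, 2012). Those examples choose the data matrix adversarially. Our quadratic term is the identity and our penalty is fixed.

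**Parallel lower bounds.** Maximum flow is P-complete (Goldschlager et al., 1982), and Mulmuley (1999) proved polynomial depth bounds for it on PRAMs without bit operations. Level sets of the scalar $\operatorname{prox}_{\mathcal R_C}$ are minimum cuts (Chambolle and Darbon, 2009), so these are the closest earlier hardness results. They rely on a freely chosen network. We know of no earlier hardness result for uniform or nearly uniform affinities. Lemma 4.3 is a one-parameter form of the counting argument that Mulmuley uses.

**Folding.** Repeated folding is a familiar source of oscillation (Telgarsky, 2016), and our folds solve a complementarity problem with the triangular matrix of Murty (1978). Storing a circuit in the digits of one number follows Karloff and Ruzzo (1989). Section 2 adapts these ideas. What is new is their realization by the proximal mapping.

### 1.3 Outline

Section 2 introduces a one-dimensional process that is hard to parallelize. Section 3 simulates it with particles in the plane, and Section 4 derives the lower bounds. Section 5 treats $\mathcal R_C$. Sections 6 and 7 give open problems and conclude. Background, including the machine model, is in Appendix A, and all proofs are in Appendix B.

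## 2 FOLD CHAINS

The *fold* at a crease $c$ is the $1$-Lipschitz map $\varphi_c(y)=\max(y,2c-y)$. It reflects the part of the line below $c$ onto the part above.

**Definition 2.1 (Fold chain).** A fold chain of length $n\ge1$ is given by rationals $c_1,\dots,c_n,\theta\in[0,1]$. On input $y\in[0,1]$, it computes

$$y_0=y,\qquad y_j=\varphi_{c_j}(y_{j-1}),\qquad f(y)=y_n-\theta .$$

Every $y_j$ lies in $[0,2]$. Each fold can double the number of oscillations.

**Proposition 2.2 (Zigzag).** If $c_j=1-2^{-j}$ and $\theta=1-2^{-n-1}$, then $f(i2^{-n})=(-1)^i2^{-n-1}$ for $i=0,\dots,2^n$.

Two folds can translate one interval while fixing another. This conditional addition is enough to evaluate circuits.

**Proposition 2.3 (Circuits).** Given a fold chain of length $n$ with $|f(0)|\ge2^{-n-5}$, it is P-hard to decide the sign of $f(0)$.

## 3 PROXIMAL MAPPING OF $\mathcal R+\ell_1$ IN THE PLANE

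Put $\lambda=\alpha/(d-1)$ and $\mu=\beta/\lambda$. Then $\alpha\mathcal R+\beta\ell_1=\lambda\Psi$, where

$$\Psi(x)=\sum_{i<j}\|x_i-x_j\|+\mu\sum_i\|x_i\|_1 .$$

We read $x=\operatorname{prox}_\Psi(w)$ as a static equilibrium. Particle $i$ is tied to $w_i$ by a spring, and every pair attracts with unit force. Each coordinate axis holds a particle lying on it until the force across the axis exceeds $\mu$.

On a line, a small motion of distinct particles does not change their attraction. In the plane it rotates the attraction, and this carries a signal. The difficulty is that every particle receives every signal. We therefore place the particles at rapidly decreasing distances from the origin and let the signal be the *total* force passed inward.

### 3.1 The Particle System

Fix a length $n$ and a rational margin $\gamma\in(0,1)$. Let $d=6n+6$, $N=d-2$, and

$$K=\lceil Ad^2/\gamma\rceil,\qquad L=K^{n+3},\qquad \sigma=L^{-Ad},\qquad \delta=\sigma^{3d}.$$

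Here $A$ is a sufficiently large integer depending only on $\alpha,\beta$. Constants in $O(\cdot)$ may depend on $\alpha,\beta$ but not on $A$. Superscripts $h$ and $v$ denote horizontal and vertical components.

Particle $i\le N$ rests at $p_i=\sigma^iu_i$. Particles $d-1$ and $d$ rest at $p_{d-1}=p_d=0$, and we call particle $d-1$ the *probe*.

The directions $u_i$ come in triples. A *horizontal triple* with center $l$ and gain $g$ has

$$u_{l-1}=(1,1),\qquad u_l=(1,0),\qquad u_{l+1}=(\kappa,1),$$

$$\text{where}\quad m=d-l,\qquad \varepsilon=\frac2{m+1},\qquad \kappa=mg-1+\varepsilon .$$

A *vertical triple* is the same with the two coordinates exchanged. We use the following triples, for $j=1,\dots,n$, and set $u_N=(1,1)$.

| Center | Type | Gain $g$ | Role of the center |
|---|---|---|---|
| $2$ | horizontal | $-L$ | anchor |
| $6j-1$ | vertical | $-K^j$ | anchor |
| $6j+2$ | horizontal | $(2-\varepsilon)K^{-j}$ | gate $j$ |

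Every triple has $m\ge4$ and $mg\le1/5$, so $\kappa\le-2/5$. Hence

$$1\le\|u_i\|\le L^2,\qquad |\det(u_i,u_{i+1})|\ge1. \tag{1}$$

Write $\Psi=S+Q$, where $Q(x)=\|x_{d-1}-x_d\|+\mu\sum_i\|x_i\|_1$. The function $S$ is smooth near $p$. Choose $q\in\partial Q(p)$ as follows.

- In every coordinate where $p$ is nonzero, $q=\mu\operatorname{sign}(p)$.
- The off-axis coordinate of $q_l$ is $0$ at an anchor and $\mu$ at a gate.
- $q_{d-1}=(0,1+\mu)$ and $q_d=(0,-1)$.

The input $w^\circ=p+\nabla S(p)+q$ satisfies $\operatorname{prox}_\Psi(w^\circ)=p$. In this equilibrium the anchors are held firmly, while the gates and the probe are about to lift off.

### 3.2 Transfer of Forces

Apply a *load* $b\in\mathbb R^{d\times2}$ with $\|b\|\le L$, and define the displacement $\xi$ by

$$\operatorname{prox}_\Psi(w^\circ+\delta b)=p+\delta\xi .$$

Let $\Pi_{ij}$ be the projection orthogonal to $p_i-p_j$. The first-order change in the force that $i$ exerts on $j$ is

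$$T_{ij}=\frac{\Pi_{ij}(\xi_i-\xi_j)}{\|p_i-p_j\|}=-T_{ji}.$$

We set $T_{ij}=0$ when $p_i=p_j$.

**Lemma 3.1 (Reactions).** There are vectors $r_i$ such that

$$\xi_i+\sum_jT_{ij}=b_i+r_i+O(\sigma)\quad\text{for all } i, \tag{2}$$

and the following hold.

1. $r$ vanishes in every coordinate where $p$ is nonzero.
2. Anchors have zero off-axis displacement, $\xi_{d-1}^h=0$, and $\xi_d=0$.
3. At each gate and at the probe, $\xi_i^v\ge0$, $r_i^v\ge0$ and $\xi_i^vr_i^v=0$.

Let $F_i=b_i+r_i$ for $i\ge2$, and let $F_1$ be the component of $b_1$ orthogonal to $u_1$. The total force arriving at particle $l$ and those inside it is $\Phi_l=\sum_{i<l}F_i$. The next lemma says that a center depends on the outer particles only through this vector.

**Lemma 3.2 (Transfer law).** The following hold with error at most $1/L$.

1. At a horizontal triple with center $l$,
$$(m-1)\sigma^{-l}\xi_l^v=F_l^v+\varepsilon\Phi_l^v+g\big(\Phi_l^h+b_l^h+mb_{l+1}^h\big)+(1-\varepsilon)(b_l^h-b_{l+1}^h)+b_{l+1}^v. \tag{3}$$
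At a vertical triple, the same holds with $h$ and $v$ exchanged.
2. At the probe,
$$\sigma^{-N}\xi_{d-1}^v/\sqrt8=\Phi_{d-1}^v+2F_{d-1}^v. \tag{4}$$

A gate feels the vertical signal only with the coefficient $\varepsilon<1$, because it shares that signal with all inner particles. A fold needs the coefficient $2$. The two axes supply the difference. An anchor copies the vertical signal into a much larger horizontal one, and the next gate reads the copy with a correspondingly small gain.

**Theorem 3.3 (Simulation).** Let $f$ be a fold chain of length $n$, let $\gamma\in(0,1)$ be rational, and let $d=6n+6$. There are $w\in\mathbb Q^{d\times2}$, a rational $\Delta\ge(\gamma/d)^{O(d^3)}$, and a strictly increasing map $t:[0,1]\to[1,2]$ with $t(0)=1$, with the following property. For every $y\in[0,1]$, the point $x=\operatorname{prox}_{t(y)(\alpha\mathcal R+\beta\ell_1)}(w)$ has $x_d=0$, and

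1. $f(y)\le-\gamma\implies x_{d-1}=0$,
2. $f(y)\ge\gamma\implies\|x_{d-1}\|\ge\Delta$.

Both $w$ and $\Delta$ can be computed from $f$ and $\gamma$ in NC.

## 4 LOWER BOUNDS

### 4.1 Merges and Splits

Scalar weights that are shared at one step-size stay shared at all larger ones. The same holds in the plane for $\mathcal R$ alone (Chiquet et al., 2017). For $\mathcal R$ together with $\ell_1$, it fails exponentially often.

**Theorem 4.1 (Planar particles are not sticky).** For $d=6n+6$, there are $w\in\mathbb Q^{d\times2}$ and step-sizes $1=t_0<t_1<\dots<t_{2^n}\le2$ such that the last two weights of $\operatorname{prox}_{t_i(\alpha\mathcal R+\beta\ell_1)}(w)$ are equal for odd $i$, and at least $2^{-O(d^4)}$ apart for even $i$.

### 4.2 P-Completeness

The *sharing problem* for a penalty has inputs $w$ and $\Delta>0$. The proximal point $x$ of $w$ is promised to satisfy either $x_{d-1}=x_d$ or $\|x_{d-1}-x_d\|\ge\Delta$, and the task is to decide which. Computing $x$ to within $\Delta/4$ solves it with $O(1)$ further arithmetic steps. Our lower bounds therefore apply to approximate proximal mappings.

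**Theorem 4.2.** For $k=2$ and rational inputs written in binary, the sharing problem for $\alpha\mathcal R+\beta\ell_1$ is P-complete under NC reductions.

Shakerinava et al. also ask whether one can save time by editing a candidate weight-sharing. In the plane, this cannot give an NC algorithm unless $\mathrm{NC}=\mathrm P$. In our instances all weights are distinct except possibly the last two, so one fixed candidate is wrong in at most one pair.

### 4.3 Depth

The arithmetic PRAM of Appendix A.2 can run all the scalar algorithms mentioned above. In this model no complexity assumption is needed, because a shallow computation cannot change its answer often along a line.

**Lemma 4.3 (Alternations).** Suppose an arithmetic PRAM with $P$ processors and depth $D$ alternately accepts and rejects $2^n+1$ inputs that lie in order on a line. Then $D(D+\log_2(3P))\ge n$. If the machine has degree at most $B$, then also $D\log_2(3PB)\ge n$.

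**Theorem 4.4.** Let $k=2$ and $d=6n+6$. For some $\Delta\ge2^{-O(d^4)}$, every arithmetic PRAM with $P$ processors that solves the sharing problem for $\alpha\mathcal R+\beta\ell_1$ has depth

$$\Omega\Big(\min\Big\{\sqrt d,\ \frac d{\log(2P)}\Big\}\Big).$$

If $P$ and the degree are polynomial in $d$, the depth is $\Omega(d/\log d)$.

## 5 PROXIMAL MAPPING OF $\mathcal R_C$

We now drop the $\ell_1$ term and perturb the affinities. The scalar algorithm tolerates a small perturbation.

**Proposition 5.1.** Let $k=1$, $|C_{ij}-1|\le1/d$ and $w_1\le\dots\le w_d$. Then $\operatorname{prox}_{\alpha\mathcal R_C}(w)$ is the isotonic regression of the numbers $w_i-\lambda\sum_jC_{ij}\operatorname{sign}(i-j)$.

In the plane, a perturbation of any size is enough for hardness. The construction is simpler than in Section 3, because $C$ can now couple chosen pairs.

**Theorem 5.2.** Let $f$ be a fold chain of length $n$, let $\gamma,\eta\in(0,1)$ be rational, and let $d=2n+2$. One can compute in NC a symmetric matrix $C$ with $|C_{ij}-1|\le\eta$, an affine map $y\mapsto w(y)\in\mathbb R^{d\times2}$, and $\Delta\ge(\gamma\eta/d)^{O(d)}$ with the following property. For every $y\in[0,1]$, the point $x=\operatorname{prox}_{\alpha\mathcal R_C}(w(y))$ satisfies

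1. $f(y)\ge\gamma\implies x_{d-1}=x_d$,
2. $f(y)\le-\gamma\implies\|x_{d-1}-x_d\|\ge\Delta$.

Consequently, the conclusions of Theorems 4.2 and 4.4 hold for $\alpha\mathcal R_C$, with $C$ part of the input, even when $|C_{ij}-1|\le2^{-d}$.

*Table 1: Parallel complexity at high accuracy.*

| Penalty | $k=1$ | $k=2$ |
|---|---|---|
| $\alpha\mathcal R+\beta\ell_1$ | polylogarithmic depth | P-complete, depth $\Omega(\sqrt d)$ |
| $\mathcal R_C$, entries within $1/d$ of $1$ | polylogarithmic depth | P-complete, depth $\Omega(\sqrt d)$ |
| $\mathcal R$ | polylogarithmic depth | not settled here |

## 6 FUTURE WORK

Our results do not cover exactly uniform affinities with $\beta=0$. Shared weights never split in that case, so Theorem 4.1 has no analogue. Can this mapping be approximated to polynomially many bits in NC?

Our instances have exponentially small gaps. We do not know whether any hardness remains at inverse-polynomial accuracy, or after a random perturbation of the input.

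Finally, Section 3 uses both coordinate axes, so it does not apply to the group penalty $\sum_i\|w_i\|_2$ in place of $\ell_1$.

## 7 CONCLUSION

The low depth of weight-sharing regularization is a one-dimensional phenomenon. With two coordinates per weight, uniform attraction and an $\ell_1$ term together can evaluate arbitrary circuits in a single proximal step. A polylogarithmic worst-case guarantee for vector weights must therefore restrict the accuracy, restrict the inputs, or change the penalty.

## A BACKGROUND

### A.1 Optimization

For a finite convex function $\Psi$, we have $x=\operatorname{prox}_\Psi(w)$ if and only if $w-x\in\partial\Psi(x)$. The proximal mapping is $1$-Lipschitz. If $\Psi$ is positively homogeneous, then

$$\operatorname{prox}_{s\Psi}(w)=s\operatorname{prox}_\Psi(w/s)\qquad(s>0). \tag{5}$$

The ellipsoid method minimizes a convex function over a ball to error $2^{-b}$ in time polynomial in $b$ and the input size, provided the function can be evaluated to any precision in polynomial time (Grötschel et al., 1988).

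### A.2 Parallel Computation

NC denotes polylogarithmic depth with polynomially many processors in the bit model. Sums, products, quotients and square roots can be computed to polynomially many bits in NC, as can powers with polynomially bounded exponents. Evaluating a topologically ordered circuit of NOR gates with fan-in at most two is P-complete (Greenlaw et al., 1995).

An *arithmetic PRAM* stores real numbers in shared memory. In each round, each processor copies a value, writes a constant, performs one of $+,-,\times,\div$, or tests the sign of a value. A division also counts as a test of its divisor. The operations, addresses, constants and final answer may depend arbitrarily on $d$ and on the outcomes of all earlier tests.

The *depth* is the number of rounds. The machine has *degree at most $B$* if each tested value is a ratio of polynomials of degree at most $B$ in the input. Bit extraction and exact square roots are not primitives, although square roots can be approximated by Newton's method.

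## B PROOFS

### B.1 Proof of Proposition 2.2

Let $z_j=1-y_j$. Then $z_1=\operatorname{dist}(y,\mathbb Z)$ and $z_j=\min(z_{j-1},2^{1-j}-z_{j-1})$. By induction, $z_j=\operatorname{dist}(y,2^{1-j}\mathbb Z)$. At $y=i2^{-n}$, the value $z_n$ is $0$ for even $i$ and $2^{-n}$ for odd $i$. ∎

### B.2 Proof of Proposition 2.3

Take a NOR circuit with gates $1,\dots,G$ in topological order and output gate $G$. A gate with no inputs is true, which provides the constants. Add one wire from $G$ to a dummy gate $G+1$. Put

$$a_i=2\sum_{1\le j<i}16^{-j},\qquad W_i=\sum_{\text{wires } i\to j}16^{i-j}\le\tfrac2{15}.$$

For each $i=1,\dots,G$, use the four creases $a_i+16^{-i}z$ with $z=\frac14,\ \frac34+\frac{W_i}2,\ \frac54,\ \frac74$, in this order. They lie in $[0,1]$ and are computable in NC.

We claim that, on input $0$, the value just before the folds of gate $i$ is $a_i+\sum_{j\ge i}e_j16^{-j}$. Here $e_j\in\{0,1,2\}$ counts the wires into $j$ from true gates numbered below $i$. This holds for $i=1$.

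In the coordinate $z=16^i(y-a_i)$, the value is $e_i+\rho$ with $0\le\rho\le2/15$.

- If $e_i=0$, gate $i$ is true. The first two folds send $\rho\mapsto\frac12-\rho\mapsto1+\rho+W_i$, which records its outgoing wires. The fractional part is still at most $2/15$, since no digit exceeds $2$.
- If $e_i\ge1$, gate $i$ is false, and the first two folds do nothing.

For $0\le\rho'\le2/15$, the last two folds send $1+\rho'\mapsto\frac32-\rho'\mapsto2+\rho'$, and they fix $2+\rho'$. This proves the claim for $i+1$.

Take $n=4G$ and $\theta=a_{G+1}+\frac12 16^{-G-1}$. Then $f(0)=\pm2^{-n-5}$, with the positive sign exactly when gate $G$ is true. ∎

### B.3 Proof of Lemma 3.1

Let $x=p+\delta\xi$. Since the proximal mapping is $1$-Lipschitz, $\|\xi\|\le L$. All nonzero coordinates of $p$ and all nonzero distances $\|p_i-p_j\|$ have magnitude at least $\sigma^d$. So $S$ is smooth on the segment from $p$ to $x$, and the nonzero coordinates keep their signs.

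By optimality, $q'=w^\circ+\delta b-x-\nabla S(x)$ lies in $\partial Q(x)$. Put $r=(q-q')/\delta$. Then

$$\xi+\frac{\nabla S(x)-\nabla S(p)}\delta=b+r .$$

The derivative of $z/\|z\|$ is the projection orthogonal to $z$ divided by $\|z\|$, and its second derivative is $O(\|z\|^{-2})$. Taylor's theorem gives (2), with remainder $O(d\delta L^2\sigma^{-2d})\le\sigma$. It also gives $\|q'-q\|\le\delta L^{O(1)}\sigma^{-d}\le\sigma$.

For $i\le N$ we have $q_i'\in\mu\,\partial\|x_i\|_1$. Statement 1 follows because signs are kept. At an anchor, the off-axis component of $q_i'$ has magnitude at most $\sigma<\mu$, so that coordinate of $x_i$ is zero. At a gate, $\mu-\sigma\le q_i'^v\le\mu$. Hence $x_i^v\ge0$ and $r_i^v\ge0$, and $x_i^v>0$ forces $r_i^v=0$.

For the last two particles, write

$$q'_{d-1}=z+\mu a,\qquad q'_d=-z+\mu a',$$

where $z$ is a subgradient of the Euclidean norm at $x_{d-1}-x_d$, $a\in\partial\|x_{d-1}\|_1$, and $a'\in\partial\|x_d\|_1$. From $z^v+\mu a^v\ge1+\mu-\sigma$ we get $z^v\ge1-\sigma$ and $a^v\ge1-\sigma/\mu$. Since $\|z\|\le1$, also $|z^h|\le\sqrt{2\sigma}$.

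The other three components of $q'_{d-1}$ and $q'_d$ now give $|a^h|,|a'^h|,|a'^v|\le3\sqrt\sigma/\mu<1$. Therefore $x_d=0$ and $x_{d-1}^h=0$, while $a^v>-1$ gives $x^v_{d-1}\ge0$. Finally, $z^v+\mu a^v\le1+\mu$, with equality if $x^v_{d-1}>0$. This is statement 3 for the probe. ∎

### B.4 Proof of Lemma 3.2

Let $M=1+\max_{i,j}\|T_{ij}\|$, and write $X\approx Y$ when $\|X-Y\|\le L^{O(1)}\sigma M$. We first prove (3) and (4) with $\approx$ in place of equality, and then bound $M$.

**Step 1: Geometry.** Identify $\mathbb R^2$ with $\mathbb C$. For $i\le N$, let $\nu_i$ be $u_i/\|u_i\|$ rotated counterclockwise by a right angle. For $j>i$, put

$$\omega_{ij}=\operatorname{Im}\frac{\xi_i-\xi_j}{p_i-p_j}.$$

Then $|\omega_{ij}|=\|T_{ij}\|\le M$. The direction of $p_i-p_j$ is within $O(L^2\sigma)$ of that of $u_i$, so

$$T_{ij}\approx\omega_{ij}\nu_i\qquad(j>i). \tag{6}$$

Let $\zeta_i=\xi_i/p_i$. Since $\xi_d=0$, we have $\operatorname{Im}\zeta_i=\omega_{id}$. For $i<j\le N$,

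$$\omega_{ij}-\omega_{id}=\operatorname{Im}\big((\zeta_i-\zeta_j)z_{ij}\big),\qquad z_{ij}=\frac{p_j}{p_i-p_j}. \tag{7}$$

By (1),

$$|z_{ij}|\le2L^2\sigma^{j-i},\qquad |\operatorname{Im}z_{i,i+1}|=\frac{|\det(p_i,p_{i+1})|}{|p_i-p_{i+1}|^2}\ge\frac\sigma{4L^4}.$$

Take $j=i+1$ in (7). Since $|\operatorname{Im}(\zeta_i-\zeta_{i+1})|\le2M$, we get $|\operatorname{Re}(\zeta_i-\zeta_{i+1})|\,|\operatorname{Im}z_{i,i+1}|\le4M$. Summing over consecutive indices gives

$$|\zeta_i-\zeta_j|\le L^{O(1)}M/\sigma\qquad(i,j\le N). \tag{8}$$

Substituting (8) into (7) gives $\omega_{ij}\approx\omega_{id}$ for $i+2\le j\le N$.

For the probe, $\omega_{id}-\omega_{i,d-1}=\operatorname{Im}(\xi_{d-1}/p_i)$. At $i=N$, this equals $\xi^v_{d-1}/(2\sigma^N)$. Hence $|\xi_{d-1}|\le4\sigma^NM$, and $\omega_{i,d-1}\approx\omega_{id}$ for $i<N$. Altogether,

$$T_{ij}\approx T_{id}\qquad(j\ge i+2). \tag{9}$$

Since $|\zeta_1|\le L/\sigma$, (8) shows that $\xi_i=\zeta_ip_i\approx0$ for $2\le i\le N$. We also have $\xi_{d-1}\approx0$ and $\nu_1\cdot\xi_1=\omega_{1d}|p_1|\approx0$. Thus (2), projected onto $\nu_1$ in the case $i=1$, gives the balance equations

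$$\sum_{j>i}T_{ij}\approx F_i+\sum_{j<i}T_{ji}. \tag{10}$$

**Step 2: A triple.** By symmetry, it suffices to treat a horizontal triple. Put

$$U=\sum_{i<l}T_{id},\qquad \omega=\omega_{ld}=\sigma^{-l}\xi_l^v,\qquad \omega'=\omega_{l,l+1}.$$

By (9), $\sum_{i<l}T_{ij}\approx U$ for each of the $m$ particles $j>l$. By (6) and (9), $\sum_{i<l}T_{il}\approx U+a(-1,1)$ for some real $a$.

Now sum (10) over $i<l$, write (10) for $i=l$, and take the inner product of (10) for $i=l+1$ with $u_{l+1}$. This gives

$$\begin{aligned}
\Phi_l&\approx(m+1)U+a(-1,1),\\
\big(0,\ \omega'+(m-1)\omega\big)&\approx F_l+U+a(-1,1),\\
0&\approx(\kappa,1)\cdot\big(b_{l+1}+U+(0,\omega')\big).
\end{aligned}$$

The horizontal part of the second equation says $a\approx b_l^h+U^h$. The first then gives

$$mU^h\approx\Phi_l^h+b_l^h,\qquad 2U^v\approx\varepsilon(\Phi_l^v-a).$$

Eliminating $\omega'$ between the second and third equations,

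$$\begin{aligned}
(m-1)\omega&\approx F_l^v+2U^v+a+\kappa U^h+\kappa b^h_{l+1}+b^v_{l+1}\\
&\approx F_l^v+\varepsilon\Phi_l^v+(1-\varepsilon)b_l^h+(\kappa+1-\varepsilon)U^h+\kappa b^h_{l+1}+b^v_{l+1}.
\end{aligned}$$

Since $\kappa+1-\varepsilon=mg$, this is (3).

**Step 3: The probe.** Summing (10) over $i\le N$ gives $\Phi_{d-1}\approx\sum_{i\le N}(T_{i,d-1}+T_{id})$. The balance of the probe gives $F_{d-1}\approx-\sum_{i\le N}T_{i,d-1}$. By (9),

$$\Phi_{d-1}+2F_{d-1}\approx T_{Nd}-T_{N,d-1}=\frac{\Pi_{Nd}\,\xi_{d-1}}{\sqrt2\,\sigma^N}.$$

The vertical component of this is (4).

**Step 4: Bounding $M$.** For $l\le N$, the reaction $r_l$ can be nonzero only in the off-axis coordinate of a center. When it is nonzero, the off-axis displacement vanishes by Lemma 3.1. Step 2 then gives

$$\|r_l\|\le L^{O(1)}\Big(1+\sigma M+\sum_{i<l}\|r_i\|\Big).$$

By induction, the quantity $\bar F=L+\max_{i\le N}\|F_i\|$ is at most $L^{O(d)}(1+\sigma M)$.

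For $i\le N$, let $M_i=\max_{j>i}|\omega_{ij}|$ and $Z_i=\bar F+\sigma M+\sum_{j<i}M_j$. We claim that $M_i\le L^{O(1)}Z_i$. By (6), (9) and (10),

$$|\omega_{i,i+1}+(d-i-1)\omega_{id}|\le L^{O(1)}Z_i. \tag{11}$$

In view of (9) and (11), it suffices to bound $\omega_{i,i+1}$. There are three cases.

- If $i<N$, take the inner product of the balance of particle $i+1$ with $u_{i+1}$. The left side is $\approx0$ by (6). On the right, $\omega_{i,i+1}$ has coefficient $\nu_i\cdot u_{i+1}$, of magnitude at least $L^{-2}$ by (1). All other terms are at most $L^{O(1)}Z_i$.
- If $i=N$ and $\xi_{d-1}\ne0$, then $F^v_{d-1}=b^v_{d-1}$. The vertical balance of the probe gives the bound in the same way.
- If $i=N$ and $\xi_{d-1}=0$, then $\omega_{N,d-1}=\omega_{Nd}$, and (11) bounds both.

Induction on $i$ now gives $M\le L^{O(d)}(1+\sigma M)$. Since $\sigma=L^{-Ad}$ and $A$ is large, $M\le L^{O(d)}$. The errors in Steps 2 and 3 are therefore at most $L^{O(d)}\sigma\le1/L$. ∎

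### B.5 Proof of Theorem 3.3

**The input.** Define offsets $o_0=0$ and $o_j=-2c_j-o_{j-1}$, so that $|o_j|\le2n$. Let $b^\circ$ put the vertical load $o_j-o_{j-1}$ on gate $j$, the vertical load $-(o_n+\theta)/2$ on the probe, and zero elsewhere.

Let $\tilde w$ be a dyadic point within $\delta\sigma$ of $w^\circ+\delta b^\circ$, and set

$$w=\lambda\tilde w,\qquad \Delta=\lambda\delta\sigma^N\gamma .$$

The offsets are alternating sums, and $w^\circ$ is needed only to $O(d^3\log(d/\gamma))$ bits. So $w$ and $\Delta$ are computable in NC, and $\Delta\ge(\gamma/d)^{O(d^3)}$.

We have $\|\tilde w_i\|=O(d)$ for all $i$. With $\hat u_i=u_i/\|u_i\|$, for $i\le3$ we have more precisely

$$\tilde w_i=(d-i)\hat u_i-\sum_{j<i}\hat u_j+q_i+O(L^{O(1)}\sigma). \tag{12}$$

Up to this error, $\tilde w_2^h=d-2-\frac1{\sqrt2}+\mu$ and $\tilde w_3^h\le-1-\frac1{\sqrt2}-\mu$. Hence

$$\chi:=\tilde w_2^h+(d-2)\tilde w_3^h\le-1.$$

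Put $\tau=y/(L\chi)$ and $t(y)=1/(1+\delta\tau)$. This map is strictly increasing, takes values in $[1,2]$, and has $t(0)=1$. By (5),

$$x=t\lambda\operatorname{prox}_\Psi(\tilde w/t)=t\lambda\operatorname{prox}_\Psi(w^\circ+\delta b),\qquad b=b^\circ+\tau\tilde w+O(\sigma).$$

In particular, $b_i=b_i^\circ+O(d/L)$ and $\|b\|\le L$, so Lemmas 3.1 and 3.2 apply. Write $(X_j,Y_j)=\Phi_{6j+4}$ for $j=0,\dots,n$.

**Reading $y$.** By (12), $\tilde w_1$ is parallel to $u_1$ up to $L^{O(1)}\sigma$. So $\|\Phi_2\|=\|F_1\|\le L^{O(1)}\sigma$. Also $b_2^h+(d-2)b_3^h=y/L+O(d\sigma)$.

Particle $2$ is an anchor with gain $-L$, so (3) gives $F_2^v=y+O(d/L)$. Hence

$$X_0=O(1/K),\qquad Y_0=y+O(1/K).$$

**One fold.** All later gains have magnitude at most $K^n$. The stray loads $b-b^\circ$ therefore contribute only $O(d^2K^n/L)=O(1/K)$ to (3).

At the anchor $6j-1$, the left side of the transfer law is zero. Writing $\varepsilon'$ for the value of $\varepsilon$ there, we obtain

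$$X_j=(1-\varepsilon')X_{j-1}+K^jY_{j-1}+O(1/K). \tag{13}$$

At the gate $l=6j+2$, equations (3) and (13) give

$$\begin{aligned}
(m-1)\sigma^{-l}\xi_l^v&=F_l^v+\varepsilon Y_{j-1}+(2-\varepsilon)K^{-j}X_j+O(1/K)\\
&=F_l^v+2Y_{j-1}+E_j,
\end{aligned}$$

where $|E_j|\le2K^{-j}|X_{j-1}|+O(1/K)$.

By Lemma 3.1, $F_l^v\ge b_l^v$ and $F_l^v\ge-2Y_{j-1}-E_j$, and one of these is an equality. So

$$Y_j=\max\big(Y_{j-1}+o_j-o_{j-1},\ -Y_{j-1}\big)+O(|E_j|+1/K).$$

Since $o_j+o_{j-1}=-2c_j$, this reads

$$Y_j-o_j=\varphi_{c_j}(Y_{j-1}-o_{j-1})+O(|E_j|+1/K). \tag{14}$$

**Accumulated error.** We show by induction that

$$|X_j|\le2dK^j,\qquad |Y_j-o_j-y_j|\le\gamma/4 .$$

Both hold for $j=0$. Suppose they hold for all indices below $j$. Then $|Y_{j-1}|\le2n+3\le d$, and (13) gives the first bound. Moreover, $E_1,\dots,E_j=O(d/K)$. Folds are $1$-Lipschitz, so the errors in (14) add up to $O(d^2/K)\le\gamma/4$. This is the second bound.

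**The output.** By (4) and the choice of the load on the probe,

$$\sigma^{-N}\xi^v_{d-1}/\sqrt8=f(y)+2r^v_{d-1}+E,\qquad|E|\le\gamma/2 .$$

Suppose $f(y)\le-\gamma$. If $\xi^v_{d-1}>0$, then $r^v_{d-1}=0$ and the right side is negative, a contradiction. So $\xi_{d-1}=0$.

Suppose $f(y)\ge\gamma$. Since $r^v_{d-1}\ge0$, we get $\xi^v_{d-1}\ge\sigma^N\gamma$.

The theorem follows from $x_{d-1}=t\lambda\delta\xi_{d-1}$ and $x_d=0$. ∎

### B.6 Proofs of Theorems 4.1 and 4.2

For Theorem 4.1, apply Theorem 3.3 to the chain of Proposition 2.2 with $\gamma=2^{-n-1}$, and take $t_i=t(i2^{-n})$.

For hardness in Theorem 4.2, apply Theorem 3.3 to the chains of Proposition 2.3 with $\gamma=2^{-n-5}$ and $y=0$.

For membership in P, note that the proximal objective is $1$-strongly convex and its minimizer has norm at most $\|w\|$. Minimizing it to error $\Delta^2/32$ by the ellipsoid method locates $x$ to within $\Delta/4$. ∎

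### B.7 Proof of Lemma 4.3

Parametrize the line affinely. Stop every computation after $D$ rounds, and reject on a division by zero.

After $j$ rounds, the line is partitioned into cells, each a point or an open interval, on which all test outcomes so far are constant. On each cell, every stored value is a ratio of polynomials of degree at most $2^j$ in the parameter, with nonvanishing denominator. This holds for $j=0$.

The next round at most doubles the degrees and makes at most $P$ tests. Each tested numerator vanishes identically or has at most $2^j$ roots. So each cell splits into at most $2P2^j+1\le3P2^j$ cells, and the statement holds for $j+1$.

At the end there are at most $(3P2^D)^D$ cells, and at most $(3PB)^D$ under the degree bound. The answer is constant on each cell, and cells are intervals. So the $2^n+1$ alternating inputs lie in distinct cells. Taking logarithms gives both inequalities. ∎

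### B.8 Proof of Theorem 4.4

Take $w$ and $t_i$ from Theorem 4.1. The inputs $w/t_i$ lie in order on a line. By (5),

$$\operatorname{prox}_{\alpha\mathcal R+\beta\ell_1}(w/t_i)=t_i^{-1}\operatorname{prox}_{t_i(\alpha\mathcal R+\beta\ell_1)}(w).$$

So they satisfy the promise with a common gap of at least $2^{-O(d^4)}$, and their answers alternate. Apply Lemma 4.3 with $n=d/6-1$. ∎

### B.9 Proof of Proposition 5.1

The proximal point satisfies $w_i=x_i+\lambda\sum_{l\ne i}C_{il}s_{il}$, with $s_{il}=-s_{li}\in\partial|\cdot|(x_i-x_l)$. Suppose $x_i>x_j$. Then $s_{ij}=1$, and $s_{il}\ge s_{jl}$ for all $l\ne i,j$. Hence

$$w_i-w_j>\lambda\Big(2\big(1-\tfrac1d\big)-\tfrac{2(d-2)}d\Big)>0 .$$

It follows that $x_1\le\dots\le x_d$. On this cone, $\alpha\mathcal R_C(x)=\lambda\sum_ix_i\sum_jC_{ij}\operatorname{sign}(i-j)$. Completing the square gives the claim. ∎

### B.10 Proof of Theorem 5.2

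**The input.** By (5), we may work with the penalty $\sum_{i<j}C_{ij}\|x_i-x_j\|$ and multiply $w$ and $\Delta$ by $\lambda$ at the end. Label the particles $i^+,i^-$ for $i=1,\dots,n+1$. Put $c_{n+1}=\theta$ and

$$\sigma=\frac{\gamma\eta}{An},\qquad \delta=\sigma^{n+3},\qquad H_i=1+\sum_{j\ne i}\frac2{|i-j|}\le2n+1 .$$

For $j<i$, let $E_{ij}=E_{ji}=(i-j)H_i\sigma^{i-j}$, which lies in $[0,\eta]$. The affinity of $i^+$ and $i^-$ is $1$. For $i\ne j$, the affinity is $1-E_{ij}$ between equal signs and $1+E_{ij}$ between opposite signs. The input is

$$w_{i^\pm}=\big(i+2(2i-n-2),\ \pm(1+\delta b_i)\big),\qquad b_i=2H_i\sigma^i(c_i-y).$$

Note that $\|b\|\le1$, and that all these data are computable in NC.

**Linearization.** The objective is invariant under reflecting in the horizontal axis and exchanging the signs. By uniqueness, $x_{i^\pm}=(X_i,\pm Y_i)$. Halving the objective shows that $(X,Y)$ is the proximal point of $(w_{i^+})_i$ for the convex penalty

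$$\sum_i|Y_i|+\sum_{i<j}\Big[(1-E_{ij})\big\|(X_i-X_j,\,Y_i-Y_j)\big\|+(1+E_{ij})\big\|(X_i-X_j,\,Y_i+Y_j)\big\|\Big].$$

When $b$ is replaced by $0$, the point $X_i=i$, $Y_i=0$ satisfies the optimality conditions. So the actual solution is within $\delta$ of this point. The condition for $Y_i$ then says that, for some $s_i\in\partial|Y_i|$,

$$1-s_i=H_iY_i+\sum_{j\ne i}\frac{2E_{ij}}{|i-j|}Y_j-\delta b_i+O(n\delta^2).$$

The right side is $O(n\delta)$, so $s_i>-1$ and $Y_i\ge0$. The left side is nonnegative, and it vanishes if $Y_i>0$. Substituting $Y_i=\delta\sigma^iz_i$ and dividing by $\delta H_i\sigma^i$ gives

$$z_i=\max\Big(0,\ 2c_i-2y-2\sum_{j<i}z_j-2\sum_{j>i}\frac{H_j}{H_i}\sigma^{2(j-i)}z_j+O(n\sigma^2)\Big).$$

**The folds.** All $z_j$ are nonnegative, so this equation gives $z_i\le3$. The sum over $j>i$ is therefore $O(n\sigma^2)$. The partial sums $Z_i=y+\sum_{j\le i}z_j$ thus satisfy $Z_i=\varphi_{c_i}(Z_{i-1})+O(n\sigma^2)$. Hence $Z_n=y_n+O(n^2\sigma^2)$, and

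$$z_{n+1}=\max\big(0,\,-2f(y)+O(n^2\sigma^2)\big).$$

For large $A$, the error is at most $\gamma$. So $z_{n+1}=0$ if $f(y)\ge\gamma$, and $z_{n+1}\ge\gamma$ if $f(y)\le-\gamma$. This proves statements 1 and 2 with $\Delta=\lambda\delta\sigma^{n+1}\gamma$.

Finally, take $\eta=2^{-d}$. P-hardness follows from Proposition 2.3, and membership in P follows as in Appendix B.6. Since $w(y)$ is affine and $C$ does not depend on $y$, the depth bounds follow from Proposition 2.2 and Lemma 4.3. ∎
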